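\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QED}{\hfill\emph{Q.E.D.}\bigskip}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\dist}{dist}

\title{A First-Order Proof of the Chi-Squared Limit in\\
Robust Minimum Distance Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the chi-squared limit of \citet{AE} for
minimum distance statistics with unidentified nuisance parameters and a
possibly singular covariance matrix. The proof uses only first derivatives.
Beyond elementary analysis, it needs the inverse function theorem and the
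extended continuous mapping theorem. Two examples show that the original
statement is false as printed, because it omits conditions that its proof
uses. Under the printed assumptions we give necessary and sufficient
conditions for the conclusion. Our proof therefore covers every model for
which the statement is true, including every model to which the original
argument applies.

\begin{description}
\item[Keywords:] Minimum distance; Under-identification; Constant rank;
Singular covariance.
\item[\emph{JEL classification:}] C10, C12.
\end{description}
\end{abstract}

\section{Introduction}

Structural models are often tested by measuring their distance from
reduced-form estimates, and their nuisance parameters are often unidentified.
The main theorem of \citet{AE}, henceforth AE, says that the optimally
weighted distance still has a chi-squared limit, with ranks replacing
dimensions in the degrees of freedom. Their proof rests on a theorem about
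second derivatives of optimal value functions. We obtain the limit by
linearizing the residual.

The setting is as follows. A reduced-form parameter
$\theta_0\in\Theta\subset\R^m$ has an estimator with
$\sqrt n(\widehat\theta-\theta_0)\to_d Z\sim N(0,\Sigma)$. The model is
$\theta_0=g(\theta_0,\alpha,\beta)$, the hypothesis is $H_0:\beta=\beta_0$,
and $\alpha\in\A\subset\R^q$ is a nuisance parameter. The residual, the
identified set and the test statistic are
\begin{gather*}
h(\theta,\alpha):=\theta-g(\theta,\alpha,\beta_0),\qquad
\A_0:=\{\alpha\in\A:h(\theta_0,\alpha)=0\},\\
\widehat F(\beta_0):=\min_{\alpha\in\A}\,
n\,h(\widehat\theta,\alpha)'\,\widehat W\,h(\widehat\theta,\alpha).
\end{gather*}
Write $E(\alpha):=\partial h(\theta_0,\alpha)/\partial\theta'$ and
$G(\alpha):=\partial h(\theta_0,\alpha)/\partial\alpha'$, and fix
$\alpha_0\in\A_0$. The matrix $\widehat W$ estimates the Moore--Penrose
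inverse
\begin{equation}\label{W}
W:=\big(E(\alpha_0)\,\Sigma\,E(\alpha_0)'\big)^{\dagger}.
\end{equation}
Let $r_\Sigma:=\Rank\Sigma$, $r_\alpha:=\Rank G(\alpha_0)$ and
$d:=r_\Sigma-r_\alpha$. Like AE, we take $d>0$. Their Theorem 4.1 asserts
that, under $H_0$ and the assumptions recalled in Section \ref{MD},
\begin{equation}\label{chi}
\widehat F(\beta_0)\to_d\chi^2_d .
\end{equation}

This assertion needs a correction. Let $\|x\|_W:=(x'Wx)^{1/2}$, and for
$a\in\A_0$ let
\[
Q_a(z):=\min_{u\in\R^q}\|E(a)z+G(a)u\|_W^2
\]
be the value of the problem linearized at $a$. We show that \eqref{chi} holds
for all consistent $\widehat W$, as AE claim, if and only if the model
satisfies both of the following conditions.
\begin{description}
\item[(C1)] If $\alpha\in\A$ and $Wh(\theta_0,\alpha)=0$, then
$\alpha\in\A_0$.
\item[(C2)] $Q_a(z)\ge Q_{\alpha_0}(z)$ for all $a\in\A_0$ and
$z\in\Range\Sigma$.
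\end{description}
Neither follows from the printed assumptions, and the original proof relies on
both. It identifies $\A_0$ with the set of population minimizers, which is
(C1). It also uses a reparametrization property, called Assumption S2 in AE's
appendix, which implies (C2).

The idea of our proof is that, near $\A_0$, the population residual lies in one
fixed subspace $T$, up to an error that is small \emph{relative to the
residual itself}. Since $W$ is positive definite on $T$, the criterion absorbs
this error, together with the errors from linearizing in $\theta$ and from
estimating $W$. We never need to know how far the minimizer is from $\A_0$.
When (C1) and (C2) hold, the limit is the squared distance from a standard
normal vector in dimension $r_\Sigma$ to a subspace of dimension $r_\alpha$.

Section \ref{LR} compares this argument with earlier ones. Section \ref{Ex}
gives examples, Section \ref{MD} states the results, and Section \ref{Con}
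concludes. The proofs are in Appendix A.

\section{Literature Review}\label{LR}

The closest work is AE, which builds on \citet{S86}. Their proof invokes the
rank theorem in order to apply Theorem 4.2 of \citet{S85}, by which the optimal
value is twice differentiable in $\theta$. It computes the Hessian as a
generalized Schur complement, repeats the argument for an unweighted criterion
to handle $\widehat W$, and applies the second-order delta method. It then
identifies the limit through Theorem 9.2.1 of \citet{RM} and a trace
calculation. Of these ingredients we keep only the change of coordinates
behind the rank theorem, and we carry it out in full.

First-order approximation of a model by its tangent cone goes back to
\citet{Ch}; see \citet[Chapter 16]{vdV} and \citet{Dr}. For overparameterized
models, \citet{S86} and \citet{SXZ} use constant rank to obtain a tangent
space. Our two lemmas adapt these ideas, and the proof of Lemma \ref{flat} is
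the textbook proof of the rank theorem. \citet{CCT} also use a projection of
the moment vector as a local parameter. Chernoff's theorem concerns the
distance to a fixed set in a positive definite metric, so it does not directly
cover a map $g$ that depends on $\theta$, or a singular $W$. Even where it
applies, one must first establish the regularity of that set and then prove or
cite the convergence of distances. We use a single chart at a limit point of
the minimizers, and a single estimate that needs no preliminary rate of
convergence.

Limits that take the form of an infimum over the identified set are familiar
in partially identified models; see \citet{BCS}. In particular, \citet{Loh}
obtains an infimum of projected Gaussian noise for general convex losses, by
convex duality and empirical process methods. We claim no novelty for the form
of the limit \eqref{limit} below. It is also known that identification failure
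can make chi-squared tests conservative \citep{S86,KM}. Our contribution is the
short proof and the exact description of when \eqref{chi} holds.

\section{Examples}\label{Ex}

\subsection{Impulse Response Matching, Simulated Moments and Games}

These are the applications considered by AE. In the first two, $g$ does not
involve $\theta$, and (C2) follows from the assumptions of Section \ref{MD}.
In games $g$ does involve $\theta$. Then (C2) follows if $\alpha$ is point
identified, or if the rank of $\partial g/\partial\alpha'$ is locally constant
in $(\theta,\alpha)$ jointly. In all three, (C1) holds whenever $\Sigma$ is
non-singular. See Theorem \ref{suff}.

The next two models are polynomial and satisfy all the assumptions of AE's
Theorem 4.1, yet violate \eqref{chi}. In both we take $\Theta=\R^m$,
$\theta_0=0$, $\widehat\theta\sim N(0,\Sigma/n)$ and $\widehat W=W$.

\subsection{A Circle of Equivalent Parameters}\label{circle}

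Let $m=q=2$, identify $\R^2$ with $\mathbb C$, and take
\[
\Sigma=I_2,\qquad \A=\{|\alpha|\le2\},\qquad
h(\theta,\alpha)=\alpha\theta+1-|\alpha|^2 .
\]
Then $\A_0$ is the unit circle, which is connected and interior to $\A$. The
matrix $G(\alpha)$ has rank one for $\alpha\ne0$. For $a\in\A_0$, the matrix
$E(a)$ is a rotation. Hence $W=I_2$ and $d=1$ for every choice of $\alpha_0$.

Suppose $\widehat\theta=\rho e^{i\varphi}$ with $0\le\rho\le3/2$. Then
$h(\widehat\theta,se^{-i\varphi})=s\rho+1-s^2$ vanishes for some $s\in[1,2]$.
So $\widehat F(\beta_0)=0$ with probability tending to one. Here (C1) holds and
(C2) fails.

\subsection{A Minimizer Created by a Singular Weighting Matrix}\label{node}

This example is modeled on the nodal curve in \citet[Example 1.1]{Dr}. Let
$m=3$, $q=1$ and
\[
\Sigma=\operatorname{diag}(1,1,0),\qquad \A=[-1,2],\qquad
g(\theta,\alpha,\beta_0)=\big(\alpha(1-\alpha)^2,\ \alpha^2(1-\alpha),\
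\alpha\big)'.
\]
Then $\A_0=\{0\}$, $E=I_3$ and $W=\Sigma$. Also $G$ has rank one everywhere,
$G(0)'WG(0)=1$ and $d=1$. The trial values $\alpha=\widehat\theta_1$ and
$\alpha=1-\widehat\theta_2$ give
\[
\widehat F(\beta_0)\le
\min\{n\widehat\theta_2^{\,2},\,n\widehat\theta_1^{\,2}\}+o_P(1).
\]
The minimum is over two independent $\chi^2_1$ variables, so \eqref{chi} fails.
Here (C2) holds and (C1) fails at $\alpha=1$.

\section{Minimum Distance Inference}\label{MD}

We work under $H_0$, with $W$ given by \eqref{W}. The assumptions are numbered
as in AE.

\begin{assumption}\label{a1}
$\theta_0$ is interior to $\Theta$, and
$\sqrt n(\widehat\theta-\theta_0)\to_d Z\sim N(0,\Sigma)$, with $\Sigma$
possibly singular.
\end{assumption}

\begin{assumption}\label{a2}
$h$ is continuous on $\mathcal N\times\A$ for an open neighborhood
$\mathcal N$ of $\theta_0$, and continuously differentiable near
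$\{\theta_0\}\times\A_0$.
\end{assumption}

\begin{assumption}\label{a3}
$\A_0$ is non-empty.
\end{assumption}

\begin{assumption}\label{a4}
(i) $\A$ is compact; (ii) $\A_0$ is connected; (iii) each $a\in\A_0$ is
interior to $\A$, and $\Rank G(\alpha)$ is constant for $\alpha$ near $a$.
\end{assumption}

\begin{assumption}\label{a5}
$\widehat W\to_P W$.
\end{assumption}

\begin{assumption}\label{a6}
$\Rank\big(G(\alpha_0)'WG(\alpha_0)\big)=r_\alpha$.
\end{assumption}

\begin{assumption}\label{a7}
$E(\alpha_0)$ is invertible.
\end{assumption}

Assumption \ref{a2} asks for one derivative where AE ask for two. It also
records the continuity on $\A$ that they use in their appendix. By Assumption
\ref{a4}, $G$ has rank $r_\alpha$ throughout a neighborhood of $\A_0$.

\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a7}, $Q_{\alpha_0}(Z)\sim\chi^2_d$. If (C1)
holds, then
\begin{equation}\label{limit}
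\widehat F(\beta_0)\to_d L(Z),\qquad L(z):=\min_{a\in\A_0}Q_a(z).
\end{equation}
In particular, under (C1) and (C2),
$\widehat F(\beta_0)\to_d\chi^2_{r_\Sigma-r_\alpha}$.
\end{theorem}

The next two results are not needed to prove Theorem \ref{main}. They show
that (C1) and (C2) cost no generality.

\begin{theorem}\label{nec}
Let Assumptions \ref{a1}--\ref{a4}, \ref{a6} and \ref{a7} hold. If \eqref{chi}
holds for every positive semi-definite $\widehat W$ satisfying Assumption
\ref{a5}, then (C1) and (C2) hold.
\end{theorem}

\begin{theorem}\label{suff}
Let Assumptions \ref{a1}--\ref{a7} hold. Then (C1) holds if $\Sigma$ is
non-singular or, more generally, if
$\mathcal M:=\arg\min_{\alpha\in\A}\|h(\theta_0,\alpha)\|_W$ is connected.
Moreover, $Q_a$ does not depend on $a\in\A_0$, and so (C2) holds, in each of
the following cases:
\begin{enumerate}
\item[(a)] $E$ is constant on $\A_0$, as when $g$ does not involve $\theta$ or
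$\A_0$ is a singleton.
\item[(b)] $\partial h(\theta,\alpha)/\partial\alpha'$ has rank $r_\alpha$ on a
neighborhood of $\{\theta_0\}\times\A_0$.
\item[(c)] (AE's Assumption S2.) Around each $a\in\A_0$ there are $C^1$
coordinates $(\gamma_1,\gamma_2)$ for $\alpha$ such that
$\|h(\theta,\alpha)\|_W^2=\psi(\theta,\gamma_1)$ near $(\theta_0,a)$, where
$\psi(\theta_0,\cdot)$ has a non-singular Hessian at $\gamma_1(a)$.
\end{enumerate}
\end{theorem}

\begin{remark}\upshape
The theorem of \citet{S85}, as quoted by AE, assumes (c) and that $\mathcal M$
is connected. Theorem \ref{main} therefore applies whenever their argument
does. AE's Theorem A.2 derives (c) from the rank theorem, but Assumption
\ref{a4}(iii) controls the rank only at $\theta=\theta_0$. Section
\ref{circle} shows that this is not enough.
\end{remark}

\begin{remark}\label{size}\upshape
A failure of (C1) or (C2) does not cause over-rejection. Assumptions
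\ref{a1}--\ref{a7} alone give
$\limsup_n\Pr\{\widehat F(\beta_0)>c\}\le\Pr\{\chi^2_d>c\}$ for every $c$, in
agreement with AE's Remark 4.2.
\end{remark}

\section{Conclusion}\label{Con}

The null distribution of the robust minimum distance statistic follows from a
first-order expansion of the residual. Under AE's assumptions, the limit is
chi-squared for every consistent weighting matrix exactly when $W$ creates no
new population minimizers and no point of the identified set fits the
linearized problem better than $\alpha_0$. Otherwise the critical values of
$\chi^2_d$ remain asymptotically valid but can be conservative.

\appendix
\setcounter{section}{1}
\setcounter{lemma}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\section*{Appendix A\quad Main Proofs}

Define
\[
F_n(z,V):=\min_{\alpha\in\A}\,
n\,h(\theta_0+z/\sqrt n,\alpha)'\,V\,h(\theta_0+z/\sqrt n,\alpha)
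\]
when $\theta_0+z/\sqrt n\in\mathcal N$, and $F_n(z,V):=0$ otherwise. With
probability tending to one,
$\widehat F(\beta_0)=F_n(\sqrt n(\widehat\theta-\theta_0),\widehat W)$. We use
the following standard result.

\medskip
\noindent\textbf{Extended continuous mapping theorem}
\citep[Theorem 18.11]{vdV}. \emph{Let $\phi_n$ and $\phi$ be Borel functions on
a Euclidean space, and let $D$ be a Borel set such that
$\phi_n(x_n)\to\phi(x)$ whenever $x_n\to x\in D$. If $X_n\to_dX$ and $X\in D$
almost surely, then $\phi_n(X_n)\to_d\phi(X)$.}

\begin{lemma}\label{flat}
Let $H$ be a $C^1$ map from an open subset of one Euclidean space to another,
with Jacobian $DH$ of constant rank. Let $C$ be a non-empty connected set of
zeros of $H$. Then $T:=\Range DH(a)$ is the same for all $a\in C$. If $P$ is
the orthogonal projection onto $T$, then for each $a\in C$,
\[
H(\alpha)=PH(\alpha)+o(|PH(\alpha)|)\qquad\text{as }\alpha\to a.
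\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{flat}.}
Fix $a\in C$. Let $P$ and $\Pi$ be the orthogonal projections onto
$T_a:=\Range DH(a)$ and $K:=\ker DH(a)$. The map
\[
\alpha\mapsto(x,y):=\big(PH(\alpha),\,\Pi(\alpha-a)\big)\in T_a\times K
\]
has the invertible derivative $u\mapsto(DH(a)u,\Pi u)$ at $a$. By the inverse
function theorem, $(x,y)$ are $C^1$ coordinates near $a$, and we may let them
range over a product of balls centered at zero. In these coordinates
$H=x+\rho(x,y)$, with $\rho$ taking values in $T_a^\perp$. The Jacobian
\[
\begin{pmatrix}I&0\\ \partial_x\rho&\partial_y\rho\end{pmatrix}
\]
has rank $\dim T_a$, so $\partial_y\rho=0$ and $H=x+\rho(x)$.

The range of $DH$ thus depends only on $x$. Every zero of $H$ near $a$ has
$x=0$, so $a\mapsto T_a$ is locally constant on $C$, and hence constant.
Finally, $\rho(0)=0$ because $H(a)=0$, and $D\rho(0)=0$ because $DH(a)$ has
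range $T_a$. Therefore $\rho(x)=o(|x|)$. \QED

From now on, $T$ and $P$ are those given by Lemma \ref{flat} for
$H=h(\theta_0,\cdot)$ and $C=\A_0$. Then $\dim T=r_\alpha$ and
\begin{equation}\label{Q}
Q_a(z)=\dist\big(W^{1/2}E(a)z,\ W^{1/2}T\big)^2 .
\end{equation}
This is continuous in $(a,z)$ and $\A_0$ is compact, so the minimum defining
$L$ is attained and $L$ is continuous. Assumption \ref{a6} says that $W^{1/2}$
is injective on $T$, so $\|\cdot\|_W$ is a norm on $T$.

\begin{lemma}\label{conv}
Let $z_n\to z$ and $W_n\to W$. Then $\limsup_nF_n(z_n,W_n)\le L(z)$. Under
(C1), $F_n(z_n,W_n)\to L(z)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{conv}.}
Write $\theta_n:=\theta_0+z_n/\sqrt n$ and $f_n:=F_n(z_n,W_n)$. For $a\in\A_0$
and $u\in\R^q$, the point $a+u/\sqrt n$ is eventually in $\A$, and
\[
\sqrt n\,h(\theta_n,a+u/\sqrt n)\to E(a)z+G(a)u .
\]
Minimizing over $a$ and $u$ gives $\limsup_nf_n\le L(z)$.

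Now assume (C1), and let $\alpha_n$ attain the minimum $f_n$. Pass to a
subsequence along which $f_n$ tends to its lower limit and
$\alpha_n\to a\in\A$. Since $f_n$ is bounded above,
$\|h(\theta_0,a)\|_W^2=\lim f_n/n\le0$. So $a\in\A_0$ by (C1). Put
\[
t_n:=\sqrt n\,Ph(\theta_0,\alpha_n)\in T,\qquad y_n:=E(a)z+t_n .
\]
The mean value theorem in $\theta$, followed by Lemma \ref{flat}, gives
\[
\sqrt n\,h(\theta_n,\alpha_n)=E(a)z+\sqrt n\,h(\theta_0,\alpha_n)+o(1)
=y_n+o(1+|t_n|).
\]
As $W_n\to W$ and $|y_n|=O(1+|t_n|)$, it follows that
$f_n=\|y_n\|_W^2+o(1+|t_n|^2)$. Because $\|\cdot\|_W$ is a norm on $T$, we have
$|t_n|=O(\|t_n\|_W)=O(1+\|y_n\|_W)$. Hence
\[
1+f_n=(1+o(1))\,\big(1+\|y_n\|_W^2\big).
\]
By \eqref{Q}, $\|y_n\|_W^2\ge Q_a(z)\ge L(z)$. Therefore
$\liminf_nf_n\ge L(z)$. \QED

\noindent\textbf{Proof of Theorem \ref{main}.}
By \eqref{W}, the vector $W^{1/2}E(\alpha_0)Z$ has covariance
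$W^{1/2}W^\dagger W^{1/2}$, which is the orthogonal projection onto
$\Range W$. It is thus standard normal in $\Range W$, a space of dimension
$r_\Sigma$ by Assumption \ref{a7}. By \eqref{Q}, $Q_{\alpha_0}(Z)$ is its
squared distance from the subspace $W^{1/2}T\subset\Range W$, which has
dimension $r_\alpha$. Hence $Q_{\alpha_0}(Z)\sim\chi^2_d$.

Assumptions \ref{a1} and \ref{a5} give
$(\sqrt n(\widehat\theta-\theta_0),\widehat W)\to_d(Z,W)$. Under (C1), Lemma
\ref{conv} and the extended continuous mapping theorem, with
$D=\R^m\times\{W\}$, give \eqref{limit}. Under (C2), $L(Z)=Q_{\alpha_0}(Z)$
almost surely. \QED

This completes the proof of the limit theorem. The remaining proofs concern
its scope.

\bigskip
\noindent\textbf{Proof of Theorem \ref{nec}.}
Suppose (C1) fails. Then for some $s\in\A$ the vector $v:=h(\theta_0,s)$
satisfies $v\ne0$ and $Wv=0$. Let $\widehat\Pi$ be the orthogonal projection
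onto $h(\widehat\theta,s)^\perp$, and set
$\widehat W:=\widehat\Pi W\widehat\Pi$. This matrix is positive semi-definite.
Since $\widehat\Pi\to_PI_m-vv'/|v|^2$ and $Wv=0$, it satisfies Assumption
\ref{a5}. The trial value $\alpha=s$ gives $\widehat F(\beta_0)=0$, which
contradicts \eqref{chi} because $d>0$.

So (C1) holds, and \eqref{chi} and \eqref{limit} imply $L(Z)\sim\chi^2_d$. The
non-negative variable $Q_{\alpha_0}(Z)-L(Z)$ then has mean zero, so it vanishes
almost surely. By continuity, $Q_{\alpha_0}=L$ on the support of $Z$, which is
$\Range\Sigma$. This is (C2). \QED

\noindent\textbf{Proof of Theorem \ref{suff}.}
We have $\mathcal M=\{\alpha\in\A:Wh(\theta_0,\alpha)=0\}\supset\A_0$, and (C1)
says that $\mathcal M=\A_0$. This is clear if $\Sigma$, and hence $W$, is
non-singular. In general, let $\alpha\to a\in\A_0$ and put
$t:=Ph(\theta_0,\alpha)$. By Lemma \ref{flat},
$h(\theta_0,\alpha)=t+o(|t|)$. Since $\|\cdot\|_W$ is a norm on $T$, for
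$\alpha$ close to $a$ the equation $Wh(\theta_0,\alpha)=0$ forces $t=0$, and so
$h(\theta_0,\alpha)=0$. Thus $\A_0$ is open in $\mathcal M$. It is also closed
and non-empty, so it equals $\mathcal M$ when $\mathcal M$ is connected.

Case (a) is immediate from \eqref{Q}.

In case (b), the map $(\theta,\alpha)\mapsto(\theta-\theta_0,h(\theta,\alpha))$
has constant rank $m+r_\alpha$ near its connected set of zeros
$\{\theta_0\}\times\A_0$. By Lemma \ref{flat}, the space
$S:=\{(z,E(a)z+G(a)u):z\in\R^m,\ u\in\R^q\}$ does not depend on $a\in\A_0$.
Hence neither does $Q_a(z)=\min\{\|w\|_W^2:(z,w)\in S\}$.

In case (c), fix $a\in\A_0$. For $b\in\A_0$ near $a$, the point $\gamma_1(b)$
minimizes $\psi(\theta_0,\cdot)$. The non-singular Hessian makes $\gamma_1(a)$
an isolated critical point, so $\gamma_1(b)=\gamma_1(a)$. The chain rule at $b$
then gives
\[
Q_b(z)=\min_w\,\lim_{s\to0}s^{-2}\,\psi\big(\theta_0+sz,\ \gamma_1(a)+sw\big).
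\]
The right side does not involve $b$. So $b\mapsto Q_b$ is locally constant on
the connected set $\A_0$, and hence constant. \QED

\noindent\textbf{Proof of Remark \ref{size}.}
Let $\phi_n(z,V):=\max\{F_n(z,V),Q_{\alpha_0}(z)\}$. By the first part of Lemma
\ref{conv} and $L\le Q_{\alpha_0}$, we have
$\phi_n(z_n,W_n)\to Q_{\alpha_0}(z)$ whenever $(z_n,W_n)\to(z,W)$. Hence
$\phi_n(\sqrt n(\widehat\theta-\theta_0),\widehat W)\to_d\chi^2_d$. This
variable is at least $\widehat F(\beta_0)$ with probability tending to one.
\QED

\end{document}
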